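\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\def\ba{\mathbf a}\def\be{\mathbf e}\def\bh{\mathbf h}\def\bp{\mathbf p}
\def\bq{\mathbf q}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bE{\mathbf E}\def\bG{\mathbf G}
\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bJ{\mathbf J}\def\bK{\mathbf K}
\def\bM{\mathbf M}\def\bP{\mathbf P}\def\bR{\mathbf R}\def\bT{\mathbf T}
\def\bU{\mathbf U}\def\bW{\mathbf W}\def\bX{\mathbf X}\def\bY{\mathbf Y}
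\def\bZ{\mathbf Z}
\def\bbeta{\boldsymbol\beta}\def\blam{\boldsymbol\lambda}
\def\bPi{\boldsymbol\Pi}\def\bPhi{\boldsymbol\Phi}
\def\cD{\mathcal D}\def\cL{\mathcal L}\def\cQ{\mathcal Q}

\title{A Penalty Lower Bound for Moreau Envelope ADMM on Noisy Gaussian Phase Retrieval over Expander Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves an average-case lower bound for Moreau envelope ADMM (MADM) on the benchmark used to introduce it: robust phase retrieval in dimension $N\ge2$, with one Gaussian measurement at each of $L$ agents. We add Gaussian noise of any fixed relative level and consider expander networks of maximum degree $d$, with $L\ge CN$. The parameters are assumed admissible, meaning that the local subproblems are strongly convex and the proximal weight is at most twice the penalty $\rho$. Let $\Lambda=L\max\{1,N/\log(L/N)\}$. With probability at least $1-1/L$, every fixed point of MADM, global minimizers included, is linearly unstable whenever $\rho d\le\Lambda/C$. Here $C$ depends only on the noise level, the expansion and the relaxation parameter. For a prescribed non-bipartite network, positive proximal weight and relaxation parameter other than one, the iterates then stay bounded and fail to converge from almost every initial point. This contradicts the convergence theorem stated for MADM, which only asks for $\rho d$ of order $N+\log L$. Larger penalties cannot bring the local contraction factor below $1-C/\Lambda$. For fixed $N$, the order $L$ is sharp for local stability. Without noise, every admissible penalty gives local linear convergence.
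\end{abstract}

\section{Introduction}
Sensor networks often have to estimate a signal from measurements that remain with the devices that took them. The alternating direction method of multipliers (ADMM) is popular for this purpose because it needs only neighbor-to-neighbor messages and, on convex problems, converges for every penalty \cite{boyd}. In a large network it is valuable to know that a penalty chosen from local information will continue to work when the losses are not convex.

The classical non-convex analyses require a smooth block \cite{hong,wang,themelis}. Mirzaeifard, Venkategowda, Jung and Werner \cite{madm} proposed Moreau envelope ADMM (MADM) to remove this requirement. Their Theorem~1 asserts that bounded runs converge once penalty times degree exceeds the weak convexity constant of the agents, subject to two conditions on the remaining parameters. They support it with experiments on noiseless robust phase retrieval. The closest later results concern centralized ADMM with a fixed penalty. Lin, Yang, Chen and Ma \cite{lin} prove convergence with two non-smooth blocks under a subtransversality condition. Xie, Yang and Li \cite{xie} prove local convergence under a second-order condition. In both works the penalty must exceed an instance-dependent threshold, and both give specially constructed examples in which ADMM cycles. This leaves open how large the threshold is on typical data, and whether failure is confined to constructed examples.

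Robust phase retrieval \cite{duchi} is a natural place to ask. Its noiseless landscape is studied in \cite{ddp,wdj}, and its local behavior under dense noise in \cite{heavy}. Noise is known to destroy the fixed points of the Douglas--Rachford iteration for the feasibility formulation \cite{luke}. The situation here is different, since every minimizer of the noisy objective still gives a fixed point of MADM.

We show that with high probability all these fixed points are unstable, unless the penalty is far larger than \cite{madm} requires. The setting is that of Assumptions~\ref{a:data}--\ref{a:par}: Gaussian measurements in dimension $N\ge2$, a fixed relative noise level, an expander with $L\ge CN$ agents and maximum degree $d$, and admissible parameters. A stable fixed point can exist only if the penalty $\rho$ satisfies
\begin{equation}\label{eq:Lam}
\rho d>\Lambda/C,\qquad \Lambda:=L\max\Big\{1,\frac{N}{\log(L/N)}\Big\}.
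\end{equation}
The condition in \cite{madm} amounts to $\rho d\gtrsim N+\log L$, so it is too small by a factor of order $L$ when $L$ is proportional to $N$. Under the non-degeneracy conditions of Assumption~\ref{a:gen}, instability implies non-convergence from almost every initial point (Theorem~\ref{t:main}). On suitable large Erd\H{o}s--R\'enyi networks this happens with the very parameter values used in \cite{madm} (Corollary~\ref{c:er}). For fixed $N$ we prove a matching local upper bound, and we show that the instability disappears at the true signal when there is no noise (Theorem~\ref{t:sharp}).

The proof borrows several ideas. Reducing distributed ADMM to an eigenvalue problem is standard in the convex case \cite{iutzeler}. The population calculation follows the spectral viewpoint of \cite{ddp}. The use of triangular truncation in a Schur basis comes from Kahan \cite{kahan}. The passage from instability to a null set of initial points is the familiar argument of \cite{lee}.

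\noindent\textit{\textbf{Mathematical Notations}}:
Vectors and matrices are bold, except for graph matrices, which are calligraphic. Norms are Euclidean or spectral, $(\cdot)^*$ is the conjugate transpose, and $[L]=\{1,\dots,L\}$. The stacked vector with all $L$ blocks equal to $\bv$ is $\one\otimes\bv$. The orthogonal projector onto $\bx^\perp$ is $\bPi_{\bx}$. Finally, $\Prox_f(\by;\gamma)$ is the minimizer of $f(\bx)+\|\bx-\by\|^2/(2\gamma)$.

\section{Problem formulation}
The agents minimize\footnote{A constant factor in front of the sum, as in \cite{madm}, only rescales the penalties.}
\begin{equation}\label{eq:F}
F(\bx)=\sum_{i=1}^Lf_i(\bx),\qquad f_i(\bx)=\big|(\ba_i\tr\bx)^2-b_i^2\big|,
\end{equation}
where $b_i=\ba_i\tr\bx^\natural+\sigma\xi_i$ and $\bx^\natural\in\mathbb R^N\setminus\{\mathbf0\}$. All $\xi_i$ and all entries of the $\ba_i$ are independent standard Gaussians. The experiments of \cite{madm} have $\sigma=0$. Let $\bA$ be the matrix with rows $\ba_i\tr$, and let $\bA_S$ consist of the rows indexed by $S$.

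Agent $i$ is \emph{active} at $\bx$ if $(\ba_i\tr\bx)^2=b_i^2$. The subgradients of $f_i$ are the vectors $2s_i\ba_i\ba_i\tr\bx$, where $s_i\in[-1,1]$ for an active agent and $s_i=\sgn((\ba_i\tr\bx)^2-b_i^2)$ otherwise. Thus $\bx$ is stationary exactly when the $s_i$ can be chosen so that
\begin{equation}\label{eq:M}
\bM\bx=\mathbf0,\qquad \bM:=\sum_{i=1}^Ls_i\ba_i\ba_i\tr .
\end{equation}

The network is connected and undirected. Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i$. We put $d=\max_id_i$ and $d_\Sigma=\sum_id_i$. The degree matrix is $\cD$, the Laplacian is $\cL$, and $\cQ=2\cD-\cL\succeq0$. These matrices act blockwise on stacked vectors $\bX=(\bx_1,\dots,\bx_L)$. The smallest positive eigenvalue of $\cL$ is $\mu$.

\section{Moreau envelope ADMM}
MADM has a penalty $\rho_\lambda$, a proximal weight $\rho_\beta$ and a relaxation parameter $\eta$. Write $\rho=\rho_\lambda$ and $r=\rho_\beta/\rho_\lambda$. Each edge carries variables $\bz_{ij}$, $\bbeta_{ij}$, $\blam^i_{ij}$, $\blam^j_{ij}$, and one iteration of \cite[Algorithm~1]{madm} is
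\begin{subequations}\label{eq:alg}
\begin{align}
\bx_i^+&=\Prox_{f_i}\Big(\frac1{d_i}\sum_{j\in\mathcal N_i}\big(\bz_{ij}-\blam^i_{ij}/\rho\big);\frac1{\rho d_i}\Big),\\
\bz_{ij}^+&=\frac{\bx_i^++\bx_j^++r\bbeta_{ij}+(\blam^i_{ij}+\blam^j_{ij})/\rho}{2+r},\\
\bbeta_{ij}^+&=\bbeta_{ij}+\eta(\bz_{ij}^+-\bbeta_{ij}),\\
\blam^{i,+}_{ij}&=\blam^i_{ij}+\rho(\bx_i^+-\bz_{ij}^+).
\end{align}
\end{subequations}
The case $r=0$ is ordinary decentralized ADMM.

Put $\be_{ij}^+=\bz_{ij}^+-\bbeta_{ij}$. After the first iteration,
\begin{equation}\label{eq:sum}
\blam^i_{ij}+\blam^j_{ij}=\rho r\be_{ij},\qquad \bz_{ij}=\bbeta_{ij}+(1-\eta)\be_{ij},
\end{equation}
and therefore
\begin{equation}\label{eq:edge}
\begin{aligned}
(2+r)\be_{ij}^+&=\bx_i^++\bx_j^+-2\bbeta_{ij}+r\be_{ij},\\
\bbeta_{ij}^+&=\bbeta_{ij}+\eta\be_{ij}^+.
\end{aligned}
\end{equation}
This linear filter has characteristic polynomial
\[
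\Delta(\zeta)=\big((2+r)\zeta-r\big)(\zeta-1)+2\eta\zeta .
\]
Let the $i$th blocks of $\bB$, $\bE$, $\bP$ be the sums over $j\in\mathcal N_i$ of $\bbeta_{ij}$, $\be_{ij}$ and $(\blam^i_{ij}-\blam^j_{ij})/(2\rho)$, respectively. The \emph{state} $\bY=(\bB,\bE,\bP)$ lies in the space defined by $\sum_i\bP_i=\mathbf0$. With $\chi=1-\eta-r/2$, it evolves by
\begin{equation}\label{eq:node}
\begin{gathered}
\rho(\bB+\chi\bE-\bP-\cD\bX^+)_i\in\partial f_i(\bx_i^+),\\
(2+r)\bE^+=\cQ\bX^+-2\bB+r\bE,\\
\bB^+=\bB+\eta\bE^+,\qquad \bP^+=\bP+\tfrac12\cL\bX^+.
\end{gathered}
\end{equation}
Fixed points and Jacobians always refer to this map.

Suppose $\gamma_i:=2\|\ba_i\|^2/(\rho d_i)<1$. The proximal step at input $\by$ changes only the component along $\ba_i$, and it solves $\ba_i\tr\by=(1+\gamma_is_i)\ba_i\tr\bx_i^+$. It has $s_i=-1$ for $|\ba_i\tr\by|\le(1-\gamma_i)|b_i|$ and $s_i=1$ for $|\ba_i\tr\by|\ge(1+\gamma_i)|b_i|$. In between it projects onto one of the hyperplanes $\ba_i\tr\bx=\pm b_i$. Hence \eqref{eq:node} is continuous and piecewise affine, with finitely many pieces.

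For a piece with active set $S$ and signs $s_i$, define
\[
\begin{gathered}
V=\{\bX:\ba_i\tr\bx_i=0\text{ for all }i\in S\},\\
\bH=\operatorname{blockdiag}(2s_i\ba_i\ba_i\tr).
\end{gathered}
\]
On $V$, the form $\bH$ does not depend on the values $s_i\in[-1,1]$ for $i\in S$. Also $\cD+\bH/\rho\succ0$. The linear part $\bJ$ of the piece is obtained by replacing the first line of \eqref{eq:node} with
\begin{equation}\label{eq:lin}
\bX^+\in V,\qquad \bB+\chi\bE-\bP-(\cD+\bH/\rho)\bX^+\perp V.
\end{equation}
Spaces are complexified when we discuss eigenvalues.

\section{Non-convergence proof}
Fix $\theta,\kappa\in(0,1)$ and $\eta\in(0,2)$. In this section, unspecified constants depend only on these three numbers.

\begin{assumption}\label{a:data}
$N\ge2$ and $\sigma\ge\theta\nu$, where $\nu^2=\|\bx^\natural\|^2+\sigma^2$.
\end{assumption}
\begin{assumption}\label{a:graph}
The network is an expander: $\mu\ge\kappa d$.
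\end{assumption}
\begin{assumption}\label{a:par}
The parameters are admissible: $0<\eta<2$, $0\le r\le2$, and $\rho d_i>2\|\ba_i\|^2$ for all $i$.
\end{assumption}
\begin{assumption}\label{a:gen}
The network and the parameters are chosen independently of the data, the network is not bipartite, $r>0$, and $\eta\ne1$.
\end{assumption}
\begin{remark}
The last inequality in Assumption~\ref{a:par} makes the local subproblems strongly convex. The bound $r\le2$ covers every ratio allowed by \cite[Theorem~1]{madm}. Assumption~\ref{a:gen} is used only to pass from instability to non-convergence.
\end{remark}

The argument runs as follows. Near a fixed point, MADM behaves like a mechanical system with stiffness $\cL$, mass $\cQ$ and damping $2\bH/\rho$ (Lemma~\ref{l:spec}). With noise, at most $N$ of the $L$ agents are active (Lemma~\ref{l:gen}), and the damping is negative in all consensus directions but one (Lemma~\ref{l:land}). So few active agents cannot hold the network firmly, and it has very slow oscillations (Lemma~\ref{l:soft}). The dissipation of ADMM is too weak at these frequencies to offset the negative damping. Lemma~\ref{l:mat} makes this precise without any information on the spacing of the frequencies.

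Define
\[
g(t)=\frac{2\eta t^2+2(1-\eta)t+r}{(2\eta+r)t+2(1-\eta)},\quad
\bT(t)=t\cL+\frac2\rho\bH+\frac{\cQ}{g(t)}.
\]
With $m=1+r/(2\eta)$ and $t_1=(\eta-1)/(m\eta)$, polynomial division gives
\begin{equation}\label{eq:pf}
mg(t)=t+g_0+\frac{g_1}{t-t_1},
\end{equation}
where $g_0=-(m-1)t_1$ and $g_1=(m-1)(1-t_1^2)$.

\begin{lemma}\label{l:spec}
Under Assumption~\ref{a:par}, the following hold for every piece.
\begin{enumerate}
\item[(i)] Let $\zeta\ne1$, $\Delta(\zeta)\ne0$ and $t=\zeta/(\zeta-1)$. Then $\zeta$ is an eigenvalue of $\bJ$ if and only if the form $\bT(t)$ is degenerate on $V$. Moreover, $|\zeta|>1$ if and only if $\Real t>1/2$.
\item[(ii)] If $\Real t\ge1/2$, then $g(t)$ is finite and $\Real g(t)>0$. The roots of $\Delta$ lie in the open unit disc.
\item[(iii)] If $\bX^*\bT(t)\bX<0$ for some $\bX\in V$ and some real $t>1$, then $\bJ$ has a real eigenvalue greater than $1$.
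\item[(iv)] Suppose $4\bH+\rho\cL\succ0$ on $V$. Then all eigenvalues other than $1$ lie in the open unit disc. If $1$ is an eigenvalue, it is semisimple and its eigenvectors have $\bX^+=\mathbf0$. It is not an eigenvalue if the $\ba_i$, $i\in S$, are linearly independent.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The last three equations of \eqref{eq:node}, with $\bY^+=\zeta\bY$, are equivalent to
\[
\bE=\frac{(\zeta-1)\cQ\bX^+}{\Delta(\zeta)},\quad
\bB=\frac{\eta\zeta\cQ\bX^+}{\Delta(\zeta)},\quad
\bP=\frac{\cL\bX^+}{2(\zeta-1)}.
\]
Substituting these and $2\cD=\cL+\cQ$ into \eqref{eq:lin} gives $\bT(t)\bX^+\perp V$. Here $\bY=\mathbf0$ if and only if $\bX^+=\mathbf0$. The last claim follows from $\zeta=t/(t-1)$.

(ii) Since $mt_1=1-1/\eta<1/2$, we have $t_1<1/2$ and $g_0>-1/2$. If $|t_1|\le1$, the last term of \eqref{eq:pf} has nonnegative real part. If $t_1<-1$, its modulus is at most $(m-1)|t_1|=g_0$. In both cases $\Real g(t)>0$. The numerator of $g$ equals $(t-1)^2\Delta(\zeta)$, and $\Delta(1)=2\eta$, which proves the claim about $\Delta$.

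(iii) We have $\bT(1)=2(\cD+\bH/\rho)\succ0$. By continuity, $\bT$ is degenerate on $V$ at some point of $(1,t)$.

(iv) For $\Real t\ge1/2$ and nonzero $\bX\in V$, part (ii) gives $\Real\bX^*\bT(t)\bX\ge\bX^*(\cL/2+2\bH/\rho)\bX>0$. This proves the first claim.

If $\bJ\bY=\bY$, then $\bE=\mathbf0$, $\cL\bX^+=\mathbf0$, $\bB=\cD\bX^+$ and $\bP+\bH\bX^+/\rho\perp V$. The blocks of $\bX^+$ are equal and those of $\bP$ sum to zero, so $(\bX^+)^*\bH\bX^+=0$. Hence $\bX^+=\bB=\mathbf0$ and $\bP\perp V$. The blocks of $\bP$ are thus multiples of the $\ba_i$, $i\in S$, and they vanish if these vectors are independent.

Finally, suppose $\bJ\bY-\bY=(\mathbf0,\mathbf0,\bP_0)$ with $\bP_0\perp V$. Then $\cL\bX^+=2\bP_0$, so $(\bX^+)^*\cL\bX^+=0$ and $\bP_0=\mathbf0$. This proves semisimplicity.
\end{proof}

\begin{lemma}\label{l:gen}
Let $\sigma>0$ and $L\ge N$. Almost surely, $F$ has finitely many stationary points. At each of them the active $\ba_i$ are linearly independent, the active $s_i$ are unique and lie in $(-1,1)$, and some agent is active unless $\bx=\mathbf0$.

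Under Assumption~\ref{a:par}, each stationary point gives one fixed point, which is interior to a piece. If $\bX^{(k)}$ converges, then $\bY^{(k)}$ converges to one of these fixed points.
\end{lemma}
\begin{proof}
The data have a density. Hence, almost surely, no $b_i$ vanishes, any $N$ of the $\ba_i$ are independent, and no point has $N+1$ active agents. A stationary point with active set $S$ solves
\begin{equation}\label{eq:kkt}
\begin{pmatrix}\sum_{i\notin S}s_i\ba_i\ba_i\tr&\bA_S\tr\\ \bA_S&\mathbf0\end{pmatrix}
\begin{pmatrix}\bx\\ \bp\end{pmatrix}
=\begin{pmatrix}\mathbf0\\ (\pm b_i)_{i\in S}\end{pmatrix},
\end{equation}
with $p_i=s_i\ba_i\tr\bx$. For fixed $S$ and fixed signs outside $S$, the determinant is a polynomial in $\bA$. It is nonzero when the rows in $S$ and $N-|S|$ other rows form the standard basis and the remaining rows vanish. So all these systems are almost surely nonsingular. This gives finiteness and uniqueness, and $\bx=\mathbf0$ when $S=\emptyset$.

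If $s_j=\pm1$ for some $j\in S$, then $\bx$ also solves a system \eqref{eq:kkt} for $S\setminus\{j\}$. That solution does not involve $b_j$, so it makes agent $j$ active with probability zero.

The fixed point is $\bB=\cD(\one\otimes\bx)$, $\bE=\mathbf0$, $\bP_i=-2s_i\ba_i\ba_i\tr\bx/\rho$. It is interior to a piece because the active $s_i$ lie in $(-1,1)$.

Now let $\bX^{(k)}\to\bX$. The filter is stable by Lemma~\ref{l:spec}(ii), so $\bE^{(k)}\to\mathbf0$ and $\bB^{(k)}\to\cQ\bX/2$. Subgradients are locally bounded, so $\bP^{(k)}$ is bounded by \eqref{eq:node}. This forces $\cL\bX=\mathbf0$, say $\bX=\one\otimes\bx$. The blocks of any cluster point of $-\rho\bP^{(k)}$ are then subgradients of the $f_i$ at $\bx$ with sum zero. Hence $\bx$ is stationary and the cluster point is unique.
\end{proof}

\begin{lemma}\label{l:land}
Let $\theta_0=\theta/26$. Under Assumption~\ref{a:data}, if $L/N$ is large enough, the following hold with probability at least $1-1/(2L)$. We have $\frac L2\bI\preceq\bA\tr\bA\preceq2L\bI$, and every stationary point satisfies $\|\bx\|\le\nu$ and
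\begin{equation}\label{eq:neg}
\bM\preceq-\theta_0L\,\bPi_{\bx}.
\end{equation}
\end{lemma}
\begin{proof}
For $\bx\ne\mathbf0$ and a fresh sample $(\ba,b)$, put $s=\sgn((\ba\tr\bx)^2-b^2)$ and $\bar\bM(\bx)=\Ex[s\ba\ba\tr]$.

\emph{Uniform approximation.} Consider the sets on which $s$ takes a prescribed value in $\{-1,0,1\}$ and $(\ba\tr\bv)^2>u$, as $\bx$, $\bv$ and $u$ vary. They are Boolean combinations of boundedly many half-spaces in $\mathbb R^{N+1}$, so their VC dimension is $O(N)$. Fix $\epsilon\in(0,1/2)$ and let $L\ge C_\epsilon N$. The VC inequality, the bounded differences inequality and Gaussian covariance concentration \cite{vershynin} give an event of probability at least $1-4e^{-c_\epsilon L}$ on which all empirical frequencies of these sets are within $\epsilon$ of their probabilities and $\|\bA\tr\bA/L-\bI\|\le\epsilon$.

Let $\|\bv\|=1$ and integrate over $u\in[0,R]$. On each of the three sign classes, the empirical and true means of $\min\{(\ba\tr\bv)^2,R\}$ differ by at most $R\epsilon$. The class $s=0$ has probability zero. The excess $((\ba\tr\bv)^2-R)_+$ has a mean $\phi(R)$ that depends only on $R$ and tends to zero. By the covariance bound, its empirical mean is at most $\phi(R)+\epsilon+3R\epsilon$. Choosing first $R$ and then $\epsilon$, we get
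\begin{equation}\label{eq:unif}
\|\bM/L-\bar\bM(\bx)\|\le(6R+1)\epsilon+2\phi(R)\le\theta_0
\end{equation}
for all $\bx\ne\mathbf0$ and all allowed choices of the $s_i$.

\emph{The radial direction.} Put $q=\|\bx\|/\nu$, $U_1=\ba\tr\bx/\|\bx\|$ and $U_2=b/\nu$, so that $s=\sgn(q^2U_1^2-U_2^2)$. Both variables are standard Gaussian. The conditional standard deviation $\varsigma$ of $U_2$ given $U_1$ is at least $\sigma/\nu\ge\theta$.

The quantity $\Ex[sU_1^2]$ is nondecreasing in $q$. At $q=1$, exchangeability and the independence of $U_1-U_2$ and $U_1+U_2$ give
\[
\Ex[sU_1^2]=\tfrac12\Ex|U_1^2-U_2^2|=2\varsigma/\pi .
\]
Lowering $q$ below $1$ decreases it by
\[
2\Ex\big[U_1^2;\ q|U_1|<|U_2|<|U_1|\big]
\le\frac{4(1-q)\Ex|U_1|^3}{\sqrt{2\pi}\,\varsigma}=\frac{8(1-q)}{\pi\varsigma}.
\]
So $\Ex[sU_1^2]\ge\varsigma/\pi>\theta_0$ whenever $q\ge1-\varsigma^2/8$. By \eqref{eq:M} and \eqref{eq:unif}, every nonzero stationary point has $q<1-\varsigma^2/8$.

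\emph{The other directions.} For such $q$, Sheppard's formula for the signs of the correlated Gaussians $qU_1\pm U_2$ gives
\[
\Ex s=-\frac2\pi\arctan\frac{1-q^2}{2q\varsigma}
\le-\frac2\pi\arctan\frac\varsigma8\le-\frac\varsigma{13}\le-2\theta_0 .
\]
In suitable orthonormal coordinates $(\alpha_1,\dots,\alpha_{N+1})$ for $(\ba,\xi)$, we have $s=\sgn(c_1\alpha_1^2-c_2\alpha_2^2)$ with $c_1,c_2>0$. The matrix $(\Ex[s\alpha_j\alpha_l])_{j,l}$ is diagonal. Its entries equal $\Ex s$ for $j\ge3$, and $\Ex[s\alpha_2^2]\le\Ex s$ because $s$ is nonincreasing in $\alpha_2^2$. Thus this matrix, and hence its compression $\bar\bM(\bx)$, has at most one eigenvalue above $\Ex s$.

By \eqref{eq:unif}, $\bM$ has at most one eigenvalue above $-\theta_0L$. Since $\bM\bx=\mathbf0$, that eigenvalue is $0$, and \eqref{eq:neg} follows. At $\bx=\mathbf0$ we simply have $\bM=-\bA\tr\bA$.
\end{proof}

\begin{lemma}\label{l:soft}
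For $|S|=N\ge2$, let $\omega_S$ be the second smallest eigenvalue of $\sum_{i\in S}\ba_i\ba_i\tr/\|\ba_i\|^2$. If $L\ge3N$, then with probability at least $1-1/(2L)$, every such $S$ has $\omega_S\le2$ and $\omega_S=O(L/\Lambda)$.
\end{lemma}
\begin{proof}
The trace is $N$, so $\omega_S\le N/(N-1)\le2$. Put $h=\log(L/N)\ge1$. The trace bound suffices if $N\le C_0h$, where $C_0$ is a large absolute constant. Otherwise $\log L=h+\log N$ is an arbitrarily small multiple of $N$.

Szarek \cite[Theorem~1.2]{szarek} proved that, for absolute constants $c_1,C_1>0$ and $1\le l\le N/2$, the $l$th smallest singular value of an $N\times N$ standard Gaussian matrix exceeds $C_1l/\sqrt N$ with probability at most $C_1e^{-c_1l^2}$. Take $l=\lceil\sqrt{3Nh/c_1}\rceil$, which lies in $[2,N/2]$. There are at most $e^{2Nh}$ sets $S$. Also, $\|\ba_i\|^2<N/2$ has probability at most $e^{-N/16}$. Outside an event of probability $C_1e^{-N}+Le^{-N/16}\le1/(2L)$, we therefore have $\omega_S\le2C_1^2l^2/N^2=O(h/N)$ for all $S$.
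\end{proof}

\begin{lemma}\label{l:mat}
For every $\Gamma\ge1$ there is a constant $C_\Gamma$ with the following property. Let $\bK\succeq0$ and $\bR$ be Hermitian $n\times n$ matrices, let $\|\bPhi\|\le\Gamma$, and put
\[
\bG=\begin{pmatrix}-\bR&\bK&\mathbf0\\-\bK&\mathbf0&\mathbf0\\ \mathbf0&\mathbf0&\mathbf0\end{pmatrix}+\bPhi .
\]
Let $K_1\ge K_2\ge\cdots$ be the eigenvalues of $\bK$ and $\ell=\lceil\log_23n\rceil$. Suppose that $C_\Gamma\ell^2\le\tau\le K_2/C_\Gamma$ and, for all $\bu$,
\begin{equation}\label{eq:H1}
|\bu^*\bR\bu|\le\Gamma\big(\|\bu\|^2+\tau^{-2}\|\bK\bu\|^2\big).
\end{equation}
Then $\bG$ has an eigenvalue $t$ with $|t|\ge\tau$ and $\Real t\ge-C_\Gamma|t|^2/\tau^2$. Suppose also that, for an orthogonal projector $\bPi$ of corank at most one and all $\bu$,
\begin{equation}\label{eq:H2}
\bu^*\bR\bu\le\Gamma\|\bu\|^2+\tau^{-2}\big(\tfrac1{32}\|\bK\bu\|^2-\|\bPi\bK\bu\|^2\big).
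\end{equation}
Then $t$ can be chosen with $\Real t>1$ as well.
\end{lemma}
\begin{proof}
Implied constants depend only on $\Gamma$. We first fix a small $\delta=\delta(\Gamma)$ and then take $C_\Gamma$ large. If \eqref{eq:H2} is not assumed, put $\bPi=\bI$.

\emph{Step 1: the Cayley transform is almost unitary.} Write $\bG=\bG_0+\bG_1$, where $\bG_0$ is the skew-Hermitian matrix obtained by setting $\bR$ and $\bPhi$ to zero. For $\bz=(\bu,\bv,\bp)$, put $\|\bz\|_\tau^2=\tau^2\|\bz\|^2+\|\bK\bu\|^2$. By \eqref{eq:H1},
\begin{equation}\label{eq:G1}
|\tilde\bz^*\bG_1\bz|\le2\Gamma\tau^{-2}\|\tilde\bz\|_\tau\|\bz\|_\tau .
\end{equation}
The middle block row gives $\|\bK\bu\|\le\|\bG\bz\|+\Gamma\|\bz\|$, so $\|\bz\|_\tau^2\le2(\tau^2\|\bz\|^2+\|\bG\bz\|^2)$. Furthermore,
\begin{equation}\label{eq:pm}
\|(\tau\bI\pm\bG)\bz\|^2=\tau^2\|\bz\|^2+\|\bG\bz\|^2\pm2\tau\Real\bz^*\bG_1\bz .
\end{equation}
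For $\tau\ge16\Gamma$ this yields $\|\bz\|_\tau\le2\|(\tau\bI\pm\bG)\bz\|$, and the same holds for $\bG_0$. Define
\[
\bU=(\tau\bI+\bG)(\tau\bI-\bG)^{-1}=2\tau(\tau\bI-\bG)^{-1}-\bI ,
\]
and define the unitary matrix $\bU_0$ from $\bG_0$ in the same way. The resolvent identity and \eqref{eq:G1} give $\|\bU-\bU_0\|=O(1/\tau)$.

\emph{Step 2: its Schur form is almost diagonal.} In an orthonormal Schur basis $(\bq_j)$, write $\bU=\bU_d+\bU_s$, with $\bU_d=\operatorname{diag}(\psi_j)$ and $\bU_s$ strictly upper triangular. The matrix $(\bU^*)^{-1}$ is lower triangular, so $\bU_s$ is the strictly upper triangular part of $\bU-(\bU^*)^{-1}$. This difference has norm $O(1/\tau)$.

Repeated halving writes the strictly upper triangular part of a $3n\times3n$ matrix as a sum of $\ell$ matrices, each made of blocks with disjoint rows and disjoint columns. Each has norm at most that of the original matrix. Hence
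\begin{equation}\label{eq:schur}
\|\bU_s\|+\|\bU_d-\bU_0\|=O(\ell/\tau).
\end{equation}

\emph{Step 3: choice of a Schur vector.} We have
\[
(\bU_0+\bI)^*(\bU_0+\bI)=4\tau^2\big(\tau^2\bI+\operatorname{diag}(\bK^2,\bK^2,\mathbf0)\big)^{-1}.
\]
Let $n(a)$ count the $i$ with $2\tau/\sqrt{\tau^2+K_i^2}\le a$. Then $2\le n(\delta)\le n(2\delta)\le n<2^\ell$. So some $a\in\{\delta,\delta+\delta/\ell,\dots,2\delta-\delta/\ell\}$ satisfies $n(a+\delta/\ell)\le2n(a)$. Put
\[
I=\{j:|\psi_j+1|\le a+\delta/(2\ell)\}.
\]
By \eqref{eq:schur} and Weyl's inequality for singular values, $|I|\le2n(a+\delta/\ell)\le4n(a)$.

Let $\mathcal Z$ consist of the vectors $(\mathbf0,\bv,\mathbf0)$ with $\bPi\bv=\bv$ and $\bv$ in the span of the top $n(a)$ eigenvectors of $\bK$. Its dimension is at least $n(a)-1\ge n(a)/2$. It lies in the spectral subspace of $(\bU_0+\bI)^*(\bU_0+\bI)$ for $[0,a^2]$. The eigenvalues of $(\bU_d+\bI)^*(\bU_d+\bI)$ with index outside $I$ exceed $a^2+\delta^2/\ell$.

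By the Davis--Kahan theorem \cite[Section~VII.3]{bhatia}, a unit vector of $\mathcal Z$ is therefore within distance $O(\ell^2/(\tau\delta^2))\le1/2$ of the span of the $\bq_j$, $j\in I$. The squared norms of the projections of these $\bq_j$ onto $\mathcal Z$ thus sum to at least $\frac34\dim\mathcal Z\ge\frac38n(a)$. Consequently, for some $j\in I$, the middle block $\by$ of $\bq_j$ satisfies
\begin{equation}\label{eq:y}
\|\by\|\le1,\qquad\|\bPi\by\|^2\ge3/32 .
\end{equation}

\emph{Step 4: the corresponding eigenvalue.} Write $\psi_j=(\tau+t)/(\tau-t)$, where $t$ is an eigenvalue of $\bG$. Since $|\psi_j+1|\le2\delta$, we have $|\tau-t|\ge\tau/\delta$, and so $|t|\ge\tau$. Moreover,
\begin{equation}\label{eq:psi}
|\psi_j|^2-1=4\tau\Real t/|\tau-t|^2 .
\end{equation}
By Step 1, $|\psi_j|^2\ge1-O(1/\tau)$, which proves the first claim.

Now assume \eqref{eq:H2}, and let $\bz=(\tau\bI-\bG)^{-1}\bq_j=(\bu,\bv,\bp)$. From $2\tau\bz=(\bU+\bI)\bq_j$ and \eqref{eq:schur} we get $\tau\|\bz\|\le2\delta$. The middle block of $(\tau\bI-\bG)\bz=\bq_j$ then gives $\|\bK\bu-\by\|\le(\tau+\Gamma)\|\bz\|\le4\delta$. By \eqref{eq:H2} and \eqref{eq:y},
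\[
\tau^2\Real\bz^*\bG_1\bz\ge\tfrac3{32}-\tfrac1{32}-O(\delta)\ge\tfrac1{32}.
\]
Hence \eqref{eq:pm} yields $\|\bU\bq_j\|^2\ge1+1/(8\tau)$, and
\[
|\psi_j|^2=\|\bU\bq_j\|^2-\|\bU_s\bq_j\|^2\ge1+\frac1{8\tau}-O\Big(\frac{\ell^2}{\tau^2}\Big).
\]
The right side is at least $1+1/(16\tau)$. By \eqref{eq:psi}, $\Real t\ge1/(64\delta^2)>1$.
\end{proof}

\begin{theorem}\label{t:main}
There is $C=C(\theta,\kappa,\eta)$ such that, under Assumption~\ref{a:data} and for $L\ge CN$, the data lie with probability at least $1-1/L$ in a set on which the following hold. They hold simultaneously for all networks and penalties satisfying Assumptions~\ref{a:graph} and~\ref{a:par}, with $\Lambda$ as in \eqref{eq:Lam}.
\begin{enumerate}
\item[(a)] Every run of \eqref{eq:alg} is bounded.
\item[(b)] If $\rho d\le\Lambda/C$, the Jacobian at every fixed point has spectral radius greater than $1$.
\item[(c)] For every $\rho$, the Jacobian at every fixed point has spectral radius at least $1-C/\Lambda$.
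\end{enumerate}
If Assumption~\ref{a:gen} also holds, then almost surely on this set, for Lebesgue-almost every initial point $(\bZ^{(0)},\bbeta^{(0)},\blam^{(0)})$:
\begin{enumerate}
\item[(d)] The sequence $\bX^{(k)}$ has no limit if $\rho d\le\Lambda/C$. If it has a limit for a larger $\rho$, then
\[
\liminf_{k\to\infty}\|\bY^{(k)}-\bY^{(\infty)}\|^{1/k}\ge1-C/\Lambda .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We work on the intersection of the events of Lemmas~\ref{l:gen}--\ref{l:soft}.

(a) Each proximal map differs by a bounded function from its linear branch $s_i=1$. Hence $\bY^+-\bJ\bY$ is bounded, where $\bJ$ belongs to the piece with $S=\emptyset$ and all $s_i=1$. On that piece $\bH\succeq0$ and $4\bH+\rho\cL\succ0$, because $\bA\tr\bA\succ0$. By Lemma~\ref{l:spec}(iv), $\bJ$ has spectral radius below $1$. So $\bY^{(k)}$ and $\bX^{(k)}$ are bounded.

By \eqref{eq:sum}, \eqref{eq:edge} and the stability of the filter, $\bbeta_{ij}$, $\bz_{ij}$ and $\blam^i_{ij}+\blam^j_{ij}$ are bounded. Finally, $\cL\sum_{l\le k}\bX^{(l)}$ is bounded because $\bP^{(k)}$ is. By connectivity, so is $\sum_{l\le k}(\bx_i^{(l)}-\bx_j^{(l)})$, and hence so is $\blam^i_{ij}-\blam^j_{ij}$.

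(b), (c) Take a fixed point, with stationary point $\bx$ and active set $S$. Suppose first that $|S|<N$, and choose $\bv\ne\mathbf0$ orthogonal to the active $\ba_i$. If $\bx\ne\mathbf0$, some agent is active, so $\bv$ is not parallel to $\bx$. By \eqref{eq:neg}, $\bv\tr\bM\bv<0$. The value of the form $\bT(t)$ at $\one\otimes\bv\in V$ tends to $4\bv\tr\bM\bv/\rho<0$ as $t\to+\infty$. Lemma~\ref{l:spec}(iii) then gives instability for every $\rho$.

Now let $|S|=N$. Then $\cL$ is an inner product on $V$, with norm $\|\cdot\|_{\cL}$. Let $\bR$ and $\bK^2$ represent the forms $2\bH/\rho$ and $m\cQ$ in this inner product, with $\bK\succeq0$. Then $\bT(t)$ is represented by $t\bI+\bR+\bK^2/(mg(t))$. Form $\bG$ as in Lemma~\ref{l:mat}, with
\[
\bPhi=\begin{pmatrix}0&0&0\\0&-g_0&-g_1\\0&1&t_1\end{pmatrix}\otimes\bI,\qquad\|\bPhi\|=O(1).
\]
Let $t$ be an eigenvalue of $\bG$ whose modulus exceeds a large constant. By \eqref{eq:pf}, an eigenvector $(\bu,\bv,\bp)$ has $\bp=\bv/(t-t_1)$ and $mg(t)\bv=-\bK\bu$. Thus $\bu\ne\mathbf0$ and $\bT(t)$ is degenerate on $V$. By Lemma~\ref{l:spec}(i), $t/(t-1)$ is an eigenvalue of $\bJ$.

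\emph{Damping.} Put
\[
\tau^2=\frac{m\rho d_\Sigma}{2\theta_0L}=O(\rho d).
\]
Since $\rho d_\Sigma>2\sum_i\|\ba_i\|^2\ge NL$, we have $\tau\ge1$. Write $\bX\in V$ as $\one\otimes\bv+\bW$ with $\sum_id_i\bw_i=\mathbf0$, and put $\tilde\bv=\sqrt{2md_\Sigma}\,\bv$. Assumption~\ref{a:graph} gives
\[
\bW^*\cD\bW\le d\min_{\bv'}\|\bX-\one\otimes\bv'\|^2\le\|\bX\|_{\cL}^2/\kappa .
\]
Because $\cQ\one=2\cD\one$ and $0\preceq\cQ\preceq2\cD$,
\begin{equation}\label{eq:mass}
0\le\|\bK\bX\|_{\cL}^2-\|\tilde\bv\|^2=m\bW^*\cQ\bW=O(\|\bX\|_{\cL}^2).
\end{equation}
Next, $\bX^*\bH\bX=2\sum_is_i|\ba_i\tr\bv+\ba_i\tr\bw_i|^2$. Apply the inequality
\[
\big||p+q|^2-|p|^2\big|\le\epsilon|p|^2+(1+1/\epsilon)|q|^2
\]
with $\epsilon=\theta_0/64$, and use $\|\bA\|^2\le2L$ and $2\|\ba_i\|^2<\rho d_i$. This gives
\begin{equation}\label{eq:damp}
\Big|\frac2\rho\bX^*\bH\bX-\frac{\tilde\bv^*\bM\tilde\bv}{\theta_0L\tau^2}\Big|
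\le\frac{\|\tilde\bv\|^2}{32\tau^2}+O(\|\bX\|_{\cL}^2).
\end{equation}
Since $\|\bM\|\le2L$, condition \eqref{eq:H1} follows with $\Gamma=O(1)$.

By \eqref{eq:mass}, the functional $\bX\mapsto\bx\tr\tilde\bv/\|\bx\|$ is bounded by $\|\bK\bX\|_{\cL}$. So it equals $\langle\bh,\bK\bX\rangle_{\cL}$ for some $\bh\in V$ with $\|\bh\|_{\cL}\le1$. Let $\bPi$ be the orthogonal projector onto $\bh^\perp$ in $V$. Then
\[
\|\bPi_{\bx}\tilde\bv\|^2\ge\|\bPi\bK\bX\|_{\cL}^2-O(\|\bX\|_{\cL}^2).
\]
With \eqref{eq:neg} and \eqref{eq:damp}, this proves \eqref{eq:H2}. We enlarge $\Gamma$ so that also $\|\bPhi\|\le\Gamma$ and $mg(t)\ge t/\Gamma$ for all real $t\ge1$. This is possible because $g(t)/t$ is positive and continuous for $(t,r)\in[1,\infty]\times[0,2]$.

\emph{Slow modes.} Let $\bv$ range over the span of the two lowest eigenvectors in Lemma~\ref{l:soft}. Put $\bw_i=-\ba_i\ba_i\tr\bv/\|\ba_i\|^2$ for $i\in S$, and $\bw_i=\mathbf0$ otherwise. Then $\bX=\one\otimes\bv+\bW\in V$ and $\|\bW\|^2\le\omega_S\|\bv\|^2\le2\|\bv\|^2$. Hence
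\[
\|\bX\|_{\cL}^2\le2d\omega_S\|\bv\|^2,\qquad
\bX^*\cQ\bX\ge(d_\Sigma-4d)\|\bv\|^2 .
\]
Since $d_\Sigma=\operatorname{tr}\cL\ge(L-1)\kappa d$, the min-max principle and Lemma~\ref{l:soft} give
\[
K_2^2\ge d_\Sigma/(4d\omega_S)\ge c\Lambda
\]
for a constant $c>0$.

\emph{Three ranges of the penalty.} Put $\tau_0=\sqrt{c\Lambda}/C_\Gamma$. We have $n=\dim V\le L^2$, so $\ell=O(\log L)$. As $L\ge CN$ is large, $\tau_0\ge C_\Gamma\ell^2$.

If $\tau<C_\Gamma\ell^2$, choose a unit vector $\bX$ in the span of the top two eigenvectors of $\bK$ with $\bPi\bK\bX=\bK\bX$. At $t=4\Gamma\tau^2$, condition \eqref{eq:H2} gives
\[
\bX^*\bT(t)\bX\le5\Gamma\tau^2-K_2^2/(2\tau^2)<0,
\]
because $K_2^2\ge cL$ and $\tau=O(\log^2L)$. Lemma~\ref{l:spec}(iii) gives instability.

If $C_\Gamma\ell^2\le\tau\le\tau_0$, Lemma~\ref{l:mat} gives an eigenvalue with $\Real t>1$, and hence instability again. For large $C$, these two ranges contain all $\rho$ with $\rho d\le\Lambda/C$. This proves (b).

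If $\tau>\tau_0$, then \eqref{eq:H1} also holds with $\tau_0$ in place of $\tau$. The first claim of Lemma~\ref{l:mat} gives an eigenvalue $\zeta$ of $\bJ$ with
\[
|\zeta|^{-2}=|1-1/t|^2\le1+(2C_\Gamma+1)/\tau_0^2 .
\]
This proves (c).

(d) Under Assumption~\ref{a:gen}, $\Delta(0)=r\ne0$ and $\cQ\succ0$. By Lemma~\ref{l:spec}(i), a piece is singular only if
\[
\bT(0)=\frac2\rho\bH+\frac{2(1-\eta)}r\cQ
\]
is degenerate on $V$. Given the active $\ba_i$, the determinant of this form is a polynomial in the other $\ba_i$, and it is nonzero when they vanish. So almost surely every piece is nonsingular, and preimages of null sets under \eqref{eq:node} are null.

The first iteration, which maps the initial point to $\bY^{(1)}$, has the same property, because each of its affine pieces is onto the state space. Indeed, the unsigned incidence matrix has full row rank since $\cQ\succ0$. So any change of $\blam^{(0)}$ can be offset by a change of $\bZ^{(0)}$ that keeps $\bX^{(1)}$ fixed. With $\bX^{(1)}$ fixed, $(\bbeta^{(0)},\blam^{(0)})$ is mapped bijectively to the edge variables $(\bbeta_{ij},\be_{ij},\blam^i_{ij}-\blam^j_{ij})$ at step one. Their node sums fill the state space.

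Suppose that $\bX^{(k)}$ converges. By Lemma~\ref{l:gen}, $\bY^{(k)}$ tends to one of finitely many fixed points $\bY^{(\infty)}$ and eventually stays in its piece. For each fixed point, choose a left eigenvector $\bp$ of $\bJ$ for an eigenvalue $\zeta$ of largest modulus. The initial points for which $\bp^*(\bY^{(k)}-\bY^{(\infty)})=0$, for some $k\ge1$ and some fixed point, form a null set. For all other initial points, this quantity is eventually a nonzero multiple of $\zeta^k$. Now (d) follows from (b) and (c).
\end{proof}

\section{Consequences for the benchmark}
We first apply Theorem~\ref{t:main} to the parameter values and the random graph model of \cite{madm}.

\begin{corollary}\label{c:er}
Let $\rho_\lambda=20$, $\rho_\beta=1$ and $\eta=1.1$, and let Assumption~\ref{a:data} hold with $\theta$ fixed. Let the network be an independent Erd\H{o}s--R\'enyi graph with edge probability $p$, in either of the following regimes:
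\begin{itemize}
\item $N$ is fixed, $p=L^{-1/2}$ and $L\to\infty$;
\item $p=1/2$, $L=C_0N$ for a large integer $C_0=C_0(\theta)$, and $N\to\infty$.
\end{itemize}
With probability tending to one, every run satisfies all hypotheses of \cite[Theorem~1]{madm}, and yet $\bX^{(k)}$ has no limit for almost every initial point.
\end{corollary}
\begin{proof}
By the Chernoff and matrix Bernstein inequalities \cite{vershynin}, all degrees and all eigenvalues of $\cL$ on $\one^\perp$ are $(1+o(1))pL$. So $\mu\ge d/2$ and $\cQ\succ0$, and the graph is connected and not bipartite. Also $\max_i\|\ba_i\|^2\le2N+O(\log L)$, which gives $20\min_id_i>2\max_i\|\ba_i\|^2$. In both regimes $20d=o(\Lambda)$. Thus Theorem~\ref{t:main}(a) and (d) apply.

Part (a) gives the boundedness hypothesis of \cite{madm}, including the lower bound on the augmented Lagrangian along the run. Each $f_i$ is weakly convex with constant $2\max_i\|\ba_i\|^2$. The remaining conditions, $1/\eta\ge1/2+r$ and $\rho_\lambda\ge(\sqrt2-1/2)\rho_\beta$, hold for these values.
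\end{proof}

\begin{remark}
The step of \cite{madm} that fails is its Lemma~2, which bounds all multiplier increments by increments of $\bZ$ and $\bbeta$. By \eqref{eq:sum}, these variables control only the sum $\blam^i_{ij}+\blam^j_{ij}$. The difference accumulates the disagreement $\bx_i-\bx_j$.
\end{remark}

The next theorem shows that the order $L$ cannot be improved in fixed dimension, and that the noise is essential.

\begin{theorem}\label{t:sharp}
Both statements below hold for all connected networks and all parameters satisfying Assumption~\ref{a:par}.
\begin{enumerate}
\item[(i)] Fix $N\ge2$, $\bx^\natural$, $\sigma>0$ and $\epsilon>0$. There is $C'$ such that, for all large $L$ and with probability at least $1-\epsilon$, the fixed point of every global minimizer of $F$ is locally exponentially attracting whenever $\rho\mu\ge C'L$.
\item[(ii)] Let $\sigma=0$ and $L\ge N$. Almost surely, $\bX^{(k)}\to\one\otimes\bx^\natural$ linearly from every state close enough to $(\cD(\one\otimes\bx^\natural),\mathbf0,\mathbf0)$.
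\end{enumerate}
\end{theorem}
\begin{proof}
(i) Constants may now depend on $N$, $\bx^\natural$ and $\sigma$. We work on the events of Lemmas~\ref{l:gen} and~\ref{l:land}. A local minimizer has exactly $N$ active agents. Otherwise the vector $\bv$ from the proof of Theorem~\ref{t:main}(b) would give $F(\bx+u\bv)=F(\bx)+u^2\bv\tr\bM\bv<F(\bx)$ for small $u\ne0$.

\emph{Location of the minimizers.} Let $\bx_\perp$ be the component of $\bx$ orthogonal to $\bx^\natural$. Put $p=\|\bx\|^2-\nu^2$ and $q=2(\sigma^2\|\bx\|^2+\|\bx^\natural\|^2\|\bx_\perp\|^2)^{1/2}$. The formula for the absolute product moment of two Gaussians gives
\[
\Ex f_1(\bx)=\tfrac2\pi\big(q+p\arctan(p/q)\big)\qquad(\bx\ne\mathbf0).
\]
This is smooth, and its derivative in $q$ is positive. On the line $\bx_\perp=\mathbf0$ it equals $\Ex|uU^2-b^2|$, where $u=\|\bx\|^2$ and $U=\ba\tr\bx^\natural/\|\bx^\natural\|$. Since $(U,b)$ has a positive density, the second derivative in $u$ is positive, and the slope runs from $-1$ to $1$. So $\Ex f_1$ has exactly two minimizers $\pm\bx_0\ne\mathbf0$, with positive definite Hessian.

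The minimizers of $F$ have norm at most $\nu$, so they approach $\{\pm\bx_0\}$ by the uniform law of large numbers. The loss is locally Lipschitz in $\bx$ with a square-integrable constant. Under these conditions M-estimators converge at rate $L^{-1/2}$ \cite[Corollary~5.53]{vdv}. Hence, for some $R_1$, all global minimizers lie in the set $\mathcal B$ of points within $R_1/\sqrt L$ of $\pm\bx_0$, except with probability $\epsilon/3$.

\emph{Conditioning of the active rows.} Fix $S$ with $|S|=N$ and a choice of signs, and let $\bx=\bA_S^{-1}(\pm b_i)_{i\in S}$. Given $\bA_S$, the density of $\bx$ is $O(|\det\bA_S|)$. So $\bx\in\mathcal B$ has conditional probability $O(|\det\bA_S|R_1^NL^{-N/2})$.

Given also $\bx\in\mathcal B$, the vectors $\bh_i=s_i\ba_i\ba_i\tr\bx$, $i\notin S$, are independent and identically distributed, with bounded third moments. Their covariance is uniformly positive definite, since $\operatorname{Var}(\bv\tr\bh_i)\ge\operatorname{Var}|(\ba\tr\bv)(\ba\tr\bx)|$. Hence their characteristic function has modulus at most $e^{-c\|\bu\|^2}$ on a fixed ball around the origin. Esseen's inequality \cite{esseen} bounds the probability of any unit ball by a constant times the integral of the modulus of the characteristic function over such a fixed ball. For $\sum_{i\notin S}\bh_i$ the bound is $O(L^{-N/2})$. Stationarity requires $\|\sum_{i\notin S}\bh_i\|\le\|\bA_S\|_F^2\|\bx\|$, which thus has conditional probability $O((1+\|\bA_S\|_F^2)^NL^{-N/2})$.

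Sum over the at most $(2L)^N$ choices of $S$ and signs. The expected number of stationary points in $\mathcal B$ with $N$ active agents and condition number $\operatorname{cond}\bA_S>R_2$ is at most a constant times
\[
R_1^N\,\Ex\big[|\det\bA_S|(1+\|\bA_S\|_F^2)^N;\ \operatorname{cond}\bA_S>R_2\big].
\]
This does not depend on $L$ and tends to zero as $R_2\to\infty$. Choose $R_2$ so that the expected number is below $\epsilon/3$.

\emph{Stability.} Write $\bX\in V$ as $\one\otimes\bv+\bW$ with $\sum_i\bw_i=\mathbf0$. Since $\ba_i\tr\bv=-\ba_i\tr\bw_i$ for $i\in S$, we have $\|\bv\|\le R_2\|\bW\|$. Therefore
\[
|\bX^*\bH\bX|\le8L(R_2^2+1)\|\bW\|^2,\qquad\bX^*\cL\bX\ge\mu\|\bW\|^2 .
\]
So $4\bH+\rho\cL\succ0$ on $V$ once $\rho\mu>32(R_2^2+1)L$, and Lemma~\ref{l:spec}(iv) applies.

(ii) Almost surely no $b_i$ vanishes and $\bA$ has rank $N$. The given state is a fixed point at which all agents are active with $s_i=0$, so it is interior to a piece with $S=[L]$. There $\bH=0$ and $\cL\succ0$ on $V$. By Lemma~\ref{l:spec}(iv), $\bJ^k$ converges geometrically, and $\bX^+=\mathbf0$ on the range of its limit. Nearby runs therefore stay in the piece and converge as claimed.
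\end{proof}

For fixed $N$ and large $L$ we have $\Lambda=L$. On expanders, Theorems~\ref{t:main}(b) and~\ref{t:sharp}(i) thus locate the threshold for local stability of the minimizer at $\rho d=\Theta(L)$.

\section{Conclusions}
On noisy Gaussian phase retrieval over large expanders, the penalty that stabilizes MADM is governed by the size of the network and not only by the weak convexity of its agents. Theorem~1 of \cite{madm} is false as stated, and any corrected version that covers this benchmark must require $\rho d\gtrsim\Lambda$. The noiseless experiments are consistent with this, because there all agents are active at the solution and the negative damping is absent.

Several limits of the result should be noted. The constants are not explicit, so nothing is claimed for a network of 50 agents. We do not bound the size of the oscillation, and the iterates may still be good statistical estimates. For $r=0$, $\eta=1$ or bipartite networks, we prove linear instability but not non-convergence from almost every start. The upper bound is local and matches the lower bound only in $L$. The exact dependence on $N$ remains open.

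\end{document}
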